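# Near-Optimal Stochastic MPC at Nearly the Monte Carlo Rate for Strictly Feasible Discounted Chance Constraints with Gaussian Input Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper treats linear quadratic control under a bound on a discounted infinite sum of violation probabilities, without approximating the constraint. We assume that the constraint is strictly feasible, and that the i.i.d. disturbance can be simulated and has an independent Gaussian component in every input direction. We construct a randomised Model Predictive Control (MPC) law that satisfies the constraint in closed loop and whose total cost is within $\varepsilon$ of the optimum over all causal controllers. Its entire run uses $\varepsilon^{-2-o(1)}$ simulation steps, constraint evaluations and real arithmetic operations. This bound depends on the discount factor $\gamma$, the number of inputs and the feasibility margin, but not on the state dimension or the constraint set. For sets accessed through membership queries the exponent 2 is optimal, and the bound cannot be polynomial in the remaining parameters. In the same query model, discounting the cost by $\gamma$ as well raises the worst case exponent to at least $\log 2/\log(1/\gamma)$.

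## I. INTRODUCTION

Stochastic MPC usually makes two concessions to tractability. The chance constraint is replaced by a convex sufficient condition, and the predicted inputs are given a simple parameterisation. Yan, Goulart and Cannon [1] obtained closed loop guarantees for unbounded disturbances in this way, by pairing an undiscounted quadratic cost with a discounted sum of violation probabilities. They bound each probability by Chebyshev's inequality and pass an updated threshold from one time step to the next. In their example the threshold is 3.5, whereas the sum achieved is about 0.83. Online gain selection [2] reduces this conservativeness but retains the Chebyshev bound. Other schemes for unbounded disturbances use constraint tightening or risk measures [3]–[5].

Dynamic programming with a multiplier or a threshold state avoids both concessions [6], [7], but requires a function on the state space. Sampling bounds for constrained Markov decision processes likewise grow with the number of states [8]. For unconstrained problems with finitely many inputs, simulation removes this dependence, at a cost that is quasi-polynomial in $1/\varepsilon$ [9] or polynomial with an exponent depending on the discount factor [10]. The exponent 4 is achieved under entropy regularisation [11]. Exponents arbitrarily close to 2 are known for nested expectations of fixed depth [12] and for semilinear heat equations on bounded time intervals [13]. Path integral methods [14], [15] use a logarithmic transformation, which requires continuous time and noise exactly matched to the input cost.

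This paper shows that the problem posed in [1], with its exact probabilities, can be solved at nearly the Monte Carlo rate. Suppose that the constraint is strictly feasible, and that the disturbance can be simulated and has a Gaussian component in the input directions. Our controller satisfies the constraint, is within $\varepsilon$ of the causal optimum, and has total work at most
$$
\varepsilon^{-2}\exp\bigl(O((\log\log(1/\varepsilon))^2)\bigr).
$$
The constant depends only on the discount factor, the number of inputs and the feasibility margin. No convexity is needed, and the proof also covers minimum-energy corrections to a given controller for a nonlinear plant. The constant is very large, so the result is a complexity bound rather than a practical replacement for [1].

Two ideas are involved. First, because only the constraint is discounted, the nonlinear part of the Bellman operator decays geometrically in time. Nested simulations are therefore damped faster than geometrically in their depth. We exploit this using multilevel Monte Carlo [16], in the recursive form of [10], [13]. Second, we retain the threshold recursion of [1], but compute the new threshold from secants of the Lagrangian value function. Its conditional mean is corrected by the Bernoulli race of [17].

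Section II states the problem. Section III estimates the predicted cost, and Section IV constructs the input and the threshold update. Section V gives the algorithm and the main theorem. Section VI proves lower bounds, and Section VII concludes.

*Notation:* We write $\|\cdot\|$ for the Euclidean or $\ell^2$ norm, $\|x\|_Q^2=x^TQx$, and $y_+=\max\{y,0\}$. For a random vector, $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$. Multi-index notation is standard, and logarithms are natural unless a base is shown.

## II. PROBLEM DESCRIPTION

The plant is
$$
x_{k+1}=Ax_k+Bu_k+\omega_k,\qquad x_k\in\mathbb R^{n_x},\quad u_k\in\mathbb R^m, \tag{1}
$$
with $x_0$ given and the state measured. For a Borel set $\mathcal D$ and $\gamma\in(0,1)$, the constraint is
$$
\sum_{k=0}^\infty\gamma^k\,\mathbb P(x_k\in\mathcal D)\le e. \tag{2}
$$
In [1], $\mathcal D=\{x:\|Cx\|\ge t\}$. We take $e\le1/(1-\gamma)$, since otherwise (2) is vacuous. The stage cost is $\|x_k-x^r\|_Q^2+\|u_k-u^r\|_R^2$, where $(I-A)x^r=Bu^r$.

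**Assumption 1.** $Q\succeq0$, $R\succ0$, $(A,B)$ is stabilisable and $(A,Q^{1/2})$ is detectable.

Let $P$ be the stabilising solution of the Riccati equation, $K$ the LQ-optimal gain, and $\bar R=R+B^TPB$.

**Assumption 2.** For some $\sigma>0$,
$$
\omega_k=\sigma B\bar R^{-1/2}\zeta_k+\nu_k,
$$
where $\{\zeta_k\}$ and $\{\nu_k\}$ are independent i.i.d. sequences and $\zeta_k\sim\mathcal N(0,I_m)$. The vector $\nu_k$ has zero mean and finite covariance, and can be sampled.

Let $W$ be the covariance of $\omega_k$. Every Gaussian disturbance with zero mean and $W\succ0$ satisfies Assumption 2, for any $\sigma>0$ with $\sigma^2B\bar R^{-1}B^T\preceq W$. Unlike [1], we need a sampler for the disturbance as well as its moments.

### A. Perturbation formulation

Write $u_k=u^r+K(x_k-x^r)+\sigma\bar R^{-1/2}c_k$. For square integrable inputs, completion of squares gives
$$
\begin{aligned}
\mathbb E\Bigl[\sum_{k<T}\bigl(\|x_k-x^r\|_Q^2&+\|u_k-u^r\|_R^2\bigr)+\|x_T-x^r\|_P^2\Bigr]\\
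&=\|x_0-x^r\|_P^2+T\operatorname{tr}(WP)+\sigma^2\sum_{k<T}\mathbb E\|c_k\|^2 .
\end{aligned}
$$
Thus $\sigma^2\sum_k\mathbb E\|c_k\|^2$ is the total cost in excess of unconstrained LQ control. The problem takes the form
$$
x_{k+1}=f(x_k,c_k+\zeta_k,\nu_k), \tag{3}
$$
$$
J(\pi)=\mathbb E\sum_{k\ge0}\|c_k\|^2,\qquad V(\pi)=\mathbb E\sum_{k\ge0}\gamma^kh(x_k),\qquad J^*=\inf_{V(\pi)\le e}J(\pi),
$$
where $h$ is the indicator of $\mathcal D$. A *controller* $\pi$ is any rule that makes $c_k$ a Borel function of $x_0,\dots,x_k$ and of private randomness. It is an *$\varepsilon$-solution* if $V(\pi)\le e$ and $J(\pi)\le J^*+\varepsilon$. All expectations include the private randomness.

From now on $f$ may be any Borel map and $h$ any Borel function with values in $[0,1]$.

**Assumption 3.** A number $\Lambda\ge1$ is known such that some controller $\pi^\circ$ satisfies
$$
J(\pi^\circ)+1\le\Lambda\bigl(e-V(\pi^\circ)\bigr).
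$$

The controller $\pi^\circ$ need not be known. Such a $\Lambda$ exists whenever some controller has $V<e$, because its perturbations can be truncated in time and magnitude with an arbitrarily small change in $V$.

We charge one unit of *work* for each of the following:

- a simulation step, meaning a draw of $\nu$ and an evaluation of $f$;
- an evaluation of $h$;
- a scalar uniform or Gaussian draw;
- an arithmetic operation, comparison or elementary function on real numbers.

For (1), a simulation step takes $O(n_x(n_x+m))$ arithmetic operations besides the draw. In the rest of Sections II–V, implied constants depend only on $(\gamma,m,\Lambda)$.

### B. Constraint handling

Put $b=2\Lambda/(1-\gamma)$. For $\lambda\in[0,2\Lambda]$, define
$$
U_k(x,\lambda)=\inf_\pi\mathbb E\Bigl[\sum_{j\ge k}\bigl(\|c_j\|^2+\lambda\gamma^jh(x_j)\bigr)\Bigm|x_k=x\Bigr].
$$
Then $0\le U_k\le b\gamma^k$. As an infimum of affine functions, $U_k$ is concave in $\lambda$, with slopes in $[0,b]$. The Bellman equation is
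$$
\begin{aligned}
U_k(x,\lambda)&=\lambda\gamma^kh(x)+\min_{c\in\mathcal B_k}F_k(x,c,\lambda),\\
F_k(x,c,\lambda)&=\|c\|^2+\mathbb E\,U_{k+1}\bigl(f(x,c+\zeta,\nu),\lambda\bigr),
\end{aligned} \tag{4}
$$
where $\mathcal B_k=\{c:\|c\|^2\le b\gamma^k\}$. Inputs outside this ball are worse than $c=0$. On finite horizons, (4) and Borel measurability follow by backward induction, since Gaussian smoothing makes $F_k$ continuous in $c$. The finite horizon values converge uniformly to $U_k$.

For a remaining threshold $\beta\in\mathbb R$, define the predicted cost
$$
v_k(x,\beta)=\max_{0\le\lambda\le2\Lambda}\bigl[U_k(x,\lambda)-\lambda\beta\bigr]. \tag{5}
$$
The variable $\beta$ plays the role of $\gamma^k\varepsilon_k$ in [1].

**Lemma 1.** Let Assumption 3 hold, let $0<\varepsilon<1$, and put $e'=e-\varepsilon/(2\Lambda)$. A controller $\pi$ is an $\varepsilon$-solution if
$$
J(\pi)+2\Lambda\bigl(V(\pi)-e'\bigr)_+\le v_0(x_0,e')+\varepsilon/2. \tag{6}
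$$

*Proof.* Let $J'$ be the optimal cost with threshold $e'$. We claim that every controller $\pi'$ satisfies
$$
J'\le J(\pi')+\Lambda\bigl(V(\pi')-e'\bigr)_+. \tag{7}
$$
Only the case $y=V(\pi')-e'>0$ needs proof. Put $y^\circ=e'-V(\pi^\circ)>J(\pi^\circ)/\Lambda$. Follow $\pi^\circ$ with probability $y/(y+y^\circ)$, and $\pi'$ otherwise. This gives $V=e'$ at cost at most $J(\pi')+\Lambda y$, which proves (7).

Applying (7) to controllers with $V\le e$ gives $J'\le J^*+\varepsilon/2$. Weak duality gives $v_0(x_0,e')\le J'$. Hence (6) implies $J(\pi)\le J^*+\varepsilon$. Together, (6) and (7) also give $\Lambda(V(\pi)-e')_+\le\varepsilon/2$, so $V(\pi)\le e$. ∎

## III. EVALUATION OF THE PREDICTED COST

This section estimates $U_k$ and $F_k$ at a given state by simulating the unperturbed system. We fix $\lambda\in[0,2\Lambda]$ and omit it from the notation.

### A. Separating the nonlinear term

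Let $H_\alpha$, $\alpha\in\mathbb N_0^m$, be the orthonormal Hermite polynomials for $\mathcal N(0,I_m)$. Define the sequences
$$
\phi(z)=\bigl(2^{-|\alpha|/2}H_\alpha(z)\bigr)_\alpha,\qquad
\psi(c)=\bigl(2^{|\alpha|/2}c^\alpha/\sqrt{\alpha!}\bigr)_\alpha .
$$
They satisfy $\mathbb E\|\phi(\zeta)\|^2=2^m$ and $\|\psi(c)\|^2=\exp(2\|c\|^2)$. Put $\rho=\sqrt\gamma$ and $\kappa=\exp(b)$, and let
$$
\begin{aligned}
a_k(x)&=\mathbb E\bigl[U_{k+1}(f(x,\zeta,\nu))\,\phi(\zeta)\bigr],\\
N_k(a)&=\min_{c\in\mathcal B_k}\bigl[\|c\|^2+\langle a,\psi(c)-\psi(0)\rangle\bigr],\\
\Psi_k(x)&=\lambda\gamma^kh(x)+N_k(a_k(x)).
\end{aligned}
$$

A *sample path from $(k,x)$* is generated as follows. Draw $\tau>k$ with $\mathbb P(\tau=k+i)=p_i:=(1-\rho)\rho^{i-1}$. Independently, simulate (3) with zero perturbations from $X_k=x$ up to $X_\tau$. Denote the Gaussian vector used in the first step by $\zeta$.

**Lemma 2.** The following hold for all $k$ and $x$.

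(i) $F_k(x,c)=\|c\|^2+\langle a_k(x),\psi(c)\rangle$.

(ii) $\|a_k(x)\|\le b$, and the coordinates with $|\alpha|>d$ have norm at most $b2^{-d/2}$.

(iii) $N_k(0)=0$, and $N_k$ is Lipschitz on $\ell^2$ with constant $\kappa\rho^k$.

(iv) $a_k(x)=\mathbb EZ$, where $Z=\phi(\zeta)\Psi_\tau(X_\tau)/p_{\tau-k}$.

*Proof.* The density of $\mathcal N(c,I)$ with respect to $\mathcal N(0,I)$ is
$$
\exp\bigl(c^Tz-\|c\|^2/2\bigr)=\sum_\alpha c^\alpha H_\alpha(z)/\sqrt{\alpha!},
$$
with convergence in $L^2$. This gives (i). Part (ii) follows from Bessel's inequality and $0\le U_{k+1}\le b$. For $c\in\mathcal B_k$, convexity of the exponential gives
$$
\|\psi(c)-\psi(0)\|^2\le\exp(2b\gamma^k)-1\le\gamma^k\kappa^2,
$$
which proves (iii).

By (i), equation (4) reads $U_j(x)=\Psi_j(x)+\mathbb E\,U_{j+1}(f(x,\zeta,\nu))$. Iterating, and using that $U_j\to0$ uniformly, we obtain
$$
U_{k+1}(X_{k+1})=\mathbb E\Bigl[\sum_{j>k}\Psi_j(X_j)\Bigm|X_{k+1},\zeta\Bigr].
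$$
The series converges absolutely because $|\Psi_j|\le2\kappa b\rho^j$. Multiplying by $\phi(\zeta)$ and taking expectations proves (iv). ∎

The factor $\rho^k$ in (iii) arises because the cost is undiscounted. The benefit of a perturbation decays with time while its price does not, so the balls $\mathcal B_k$ shrink.

### B. A recursive estimator

We use the following result [18, Theorem 1.1]. Whether $r$ polynomial inequalities of degree at most $d\ge2$ in $m$ real variables have a common solution can be decided in $(rd)^{O(m)}$ real arithmetic operations.

Define the non-increasing integers
$$
\ell_k=\Bigl\lceil\log_2\frac{2^{1+m/2}\kappa\rho^{k+1}}{1-\rho}\Bigr\rceil ,\qquad\text{so that}\quad 4^{\ell_k}=O(\gamma^k).
$$
We define estimators $\hat\Psi_{j,l}$ and $\hat a_{k,n}$ by mutual recursion. Every call uses fresh randomness.

Set $\hat\Psi_{j,-1}(x)=0$ and $\hat\Psi_{j,0}(x)=\lambda\gamma^jh(x)$. For $l\ge1$, let $\hat\Psi_{j,l}(x)$ be $\lambda\gamma^jh(x)$ plus the value $N_j(\hat a_{j,l}(x))$, computed to within $\kappa b\rho^j2^{-l}$.

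For $n\ge1$, put $n'=n+\ell_k+2$. On a sample path from $(k,x)$ write
$$
Z_l=\phi(\zeta)\hat\Psi_{\tau,l}(X_\tau)/p_{\tau-k}.
$$
For each $l=0,\dots,n'$, average $Z_l-Z_{l-1}$ over
$$
M_l=(n'+1)4^{\,n'-l+1}
$$
independent paths, and add these averages. The sum is zero if $n'<0$. Keep only the coordinates with $|\alpha|\le2n+4$, and project onto the ball of radius $b$. The result is $\hat a_{k,n}(x)$.

**Theorem 3.** For all $k,x,\lambda$ and $n\ge1$, the recursion terminates and
$$
\|\hat a_{k,n}(x)-a_k(x)\|_{L^2}\le b2^{-n}.
$$
Its expected work is at most $4^n\exp(O(\log^2(n+1)))$.

*Proof.* Call the second subscript of $\hat a$ its index. Time increases strictly along nested calls, so a call at depth $i$ has time at least $i$. Its index is therefore at most $n+\sum_{j<i}(\ell_j+2)$. This tends to $-\infty$, so the depth is bounded. It also follows that all indices are at most $n+O(1)$.

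*Accuracy.* We use induction on the maximal depth. By the induction hypothesis and Lemma 2, for the values $l\ge-1$ that occur,
$$
\|\hat\Psi_{j,l}(x)-\Psi_j(x)\|_{L^2}\le2\kappa b\rho^j2^{-l}.
$$
For $l=0$ this uses $|N_j(a_j(x))|\le\kappa b\rho^j$, and for $l=-1$ it uses $|\Psi_j|\le2\kappa b\rho^j$. Since $\rho^\tau/p_{\tau-k}=\rho^{k+1}/(1-\rho)$, conditioning on the path gives
$$
\|Z_l-Z\|_{L^2}\le b2^{\ell_k-l},\qquad \|Z_l-Z_{l-1}\|_{L^2}\le3b2^{\ell_k-l}.
$$
The sum of averages has mean $\mathbb EZ_{\max(n',-1)}$, so its bias is at most $b2^{-n}/4$. Its variance is at most
$$
\sum_{l=0}^{n'}\frac{9b^24^{\ell_k-l}}{M_l}\le\frac9{64}\,b^24^{-n}.
$$
By Lemma 2(ii), discarding coordinates adds an error of at most $b2^{-n}/4$, and projection does not increase the error. The bound follows from $\frac14+\frac38+\frac14<1$.

*Work.* Give a call of index $r$ the weight $4^r$. If its time is $j$ and $r'=r+\ell_j+2$, the calls it makes have total weight at most
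$$
\sum_{l=0}^{r'}M_l\,(4^l+4^{l-1})\le80(r'+1)_+^2\,4^{\ell_j}\,4^r.
$$
Hence the total weight at depth $i+1$ is at most $y\gamma^i$ times that at depth $i$, for some $y$ with $2\le y=O(n^2)$. The weight of all calls is at most
$$
4^n\sum_{i\ge0}y^i\gamma^{i(i-1)/2}\le2\cdot4^n\max_{i\ge0}\,(2y)^i\gamma^{i(i-1)/2}\le4^n\exp\bigl(O(\log^2y)\bigr). \tag{8}
$$
The last step maximises a quadratic in $i$.

A call of index $r$ draws $O(n4^r)$ paths, each of mean length $1/(1-\rho)$. Each path requires $n^{O(1)}$ coordinates of $\phi$ and at most two values of $N_j$. Each such value is the minimum of a polynomial of degree $O(n)$ on a ball, and lies in $[-\kappa b\rho^j,0]$. It is found to the required accuracy by $O(n)$ bisection steps using [18]. The expected work of a call, excluding its subcalls, is thus $(n+1)^{O(1)}$ times its weight. Now apply (8). ∎

In the rest of Sections III–V, $n$ is an integer larger than a constant depending on $(\gamma,m,\Lambda)$, and $\delta=2^{-n}$.

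**Lemma 4.** Let $0\le l\le n$. Each of the following tasks can be performed with failure probability at most $\delta^4$, and with work at most $4^l\exp(O(\log^2n))$ on every run:

- computing $U_k(x,\lambda)$ to within $2^{-l}$;
- computing $F_k(x,c,\lambda)$ to within $2^{-l}$, for a given $c\in\mathcal B_k$;
- finding $c\in\mathcal B_k$ that minimises $F_k(x,\cdot,\lambda)$ to within $2^{-l}$.

*Proof.* Run the estimator with index $l'=l+O(1)$, and abort it at ten times the bound on its expected work. By Markov's inequality, with probability at least $0.8$ it returns a vector within $r=\sqrt{10}\,b2^{-l'}$ of $a_k(x)$. Among $O(n)$ independent runs, more than half do so, except with probability $\delta^4$. Select an output that is within $2r$ of the outputs of more than half of the runs. It is within $3r$ of $a_k(x)$.

Lemma 2(i) now gives a polynomial within $3\kappa r$ of $F_k$ on $\mathcal B_k$. Its Lipschitz constant on this ball is $O(1)$. Bisection with [18] approximates its minimum from above. Bisecting each coordinate in the same way finds a box of diameter at most $r$ that contains a near-minimiser in $\mathcal B_k$. The point of this box nearest the origin lies in $\mathcal B_k$ and is also a near-minimiser. Taking the constant $l'-l$ large enough proves the claims. ∎

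## IV. THE INPUT AND THE THRESHOLD UPDATE

Minimising the Lagrangian accurately does not by itself enforce (2), since nearly optimal controllers can have very different values of $V$. We therefore carry a threshold forward in time.

In this section every answer from Lemma 4 is taken to be correct. Formally, an incorrect answer is replaced by a correct one. The proof of Theorem 7 removes this convention. Calls have accuracy $\delta$ unless stated otherwise.

We repeatedly use ternary search with inexact values. Let $g$ be concave on an interval, with length and Lipschitz constant $O(n)$, and suppose that it can be evaluated to within $r\ge\delta$. Compare the estimates at the two trisection points, and discard the outer third next to the smaller one. By concavity, the maximum over the remaining interval falls by at most $2r$. Thus $O(n)$ evaluations maximise $g$ to within $O(nr)$. The same applies to minimising a convex function.

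Fix $k$, $x$ and $\beta$ with $|\beta|=O(n)$, and put
$$
y=\beta-\gamma^kh(x),\qquad \mathcal L(c,\lambda)=F_k(x,c,\lambda)-\lambda y .
$$
By (4) and (5), $v:=v_k(x,\beta)=\max_\lambda\min_{c\in\mathcal B_k}\mathcal L(c,\lambda)$.

**Lemma 5.** With $O(n^2)$ calls to Lemma 4, one can find $c_-,c_+\in\mathcal B_k$ and $p\in[0,1]$ such that
$$
\max_{0\le\lambda\le2\Lambda}\bigl[p\,\mathcal L(c_-,\lambda)+(1-p)\,\mathcal L(c_+,\lambda)\bigr]\le v+O(n^2\delta). \tag{9}
$$

*Proof.* For a given $\lambda$, compute a $\delta$-minimiser $c(\lambda)$, so that $\mathcal L(c(\lambda),\lambda)\le v+\delta$. Next compute an $O(n\delta)$-maximiser $\lambda'$ of $\mathcal L(c(\lambda),\cdot)$. If $\lambda$ lies between $\mu$ and $\lambda'$, concavity gives
$$
\mathcal L(c(\lambda),\lambda)\ge\min\{\mathcal L(c(\lambda),\mu),\mathcal L(c(\lambda),\lambda')\}\ge\mathcal L(c(\lambda),\mu)-O(n\delta).
$$
Thus $\mathcal L(c(\lambda),\mu)\le v+O(n\delta)$ holds for all $\mu\le\lambda$ if $\lambda'\ge\lambda$, and for all $\mu\ge\lambda$ otherwise.

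Start with $[\lambda_-,\lambda_+]=[0,2\Lambda]$ and $c_\pm=c(\lambda_\pm)$. At the midpoint $\lambda$, replace $(\lambda_-,c_-)$ by $(\lambda,c(\lambda))$ if $\lambda'\ge\lambda$, and replace $(\lambda_+,c_+)$ otherwise. The preceding bound then always holds for $c_-$ on $[0,\lambda_-]$ and for $c_+$ on $[\lambda_+,2\Lambda]$. After $O(n)$ steps the interval has length at most $\delta$. Since $\mathcal L$ is $O(n)$-Lipschitz in $\lambda$,
$$
\min\{\mathcal L(c_-,\mu),\mathcal L(c_+,\mu)\}\le v+O(n\delta)\qquad\text{for all }\mu\in[0,2\Lambda].
$$
By the minimax theorem, some $p$ makes the left side of (9) at most $v+O(n\delta)$. That expression is convex in $p$, so two nested ternary searches give (9). ∎

The next lemma is the counterpart of the threshold recursion in [1].

**Lemma 6.** Fix the output of Lemma 5. Let $c$ equal $c_-$ with probability $p$ and $c_+$ otherwise, and let $\xi=f(x,c+\zeta,\nu)$. There is a randomised rule, with work at most $4^n\exp(O(\log^2n))$, that computes from $\xi$ a number $\beta'$ such that $|\beta'|\le|\beta|+b+2$ and
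$$
\bigl|\mathbb E\beta'-\bigl(\beta-\gamma^kh(x)\bigr)\bigr|=O(n\delta), \tag{10}
$$
$$
\mathbb E\bigl[\|c\|^2+v_{k+1}(\xi,\beta')\bigr]\le v_k(x,\beta)+O(n^2\delta). \tag{11}
$$

*Proof.* Put $L=b+|y|+1$ and $\eta=n^2\delta$. Let $G_\xi(\lambda)=U_{k+1}(\xi,\lambda)$ on $[0,2\Lambda]$. Extend it continuously to $\mathbb R$, with slope $L$ on the left and $-L$ on the right. The extension is concave and $L$-Lipschitz.

The function $g(\lambda)=\mathbb EG_\xi(\lambda)-\lambda y$ is concave and $2L$-Lipschitz, and it decreases at rate at least one away from $[0,2\Lambda]$. Two evaluations of $F_k$ give $g$ to within $\delta$. Write $g^*=\max g$. Then (9) says
$$
\mathbb E\|c\|^2+g^*\le v+O(n^2\delta). \tag{12}
$$

*Step 1: two secants.* Find $\lambda^*\in[0,2\Lambda]$ with $g(\lambda^*)\ge g^*-\eta$. For each $s\in\{-1,1\}$, find $w_s>0$ with
$$
d_s:=g(\lambda^*)-g(\lambda^*+sw_s)\in[2\eta,4\eta].
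$$
This drop is zero at $w=0$ and at least $4\eta$ at $w=2\Lambda+5\eta$. Bisect until its estimate lies in $[2.5\eta,3.5\eta]$. The estimation error is at most $2\delta\le\eta/4$, so until then the true drops at the two endpoints differ by at least $\eta/2$. The Lipschitz bound therefore forces termination in $O(n)$ steps. It also gives $w_s\ge\eta/L$. We condition on $\lambda^*$ and $w_{\pm1}$ from now on.

Define
$$
S_s(\xi)=\frac{G_\xi(\lambda^*+sw_s)-G_\xi(\lambda^*)}{sw_s}\in[-L,L],\qquad
\Gamma_\xi(z)=v_{k+1}(\xi,z)+\lambda^*z .
$$
The concave function $G_\xi(\lambda)-G_\xi(\lambda^*)-(\lambda-\lambda^*)S_s(\xi)$ vanishes at $\lambda^*$ and at $\lambda^*+sw_s$. Its maximum is therefore at most twice its value at their midpoint. Hence
$$
\Gamma_\xi(S_s(\xi))\le2G_\xi(\lambda^*+sw_s/2)-G_\xi(\lambda^*+sw_s).
$$
Taking expectations, and using $g(\lambda^*+sw_s)\ge g^*-5\eta$, gives
$$
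\mathbb E\,\Gamma_\xi(S_s(\xi))\le g^*+\lambda^*y+5\eta .
$$

*Step 2: two computable rules.* Two calls give $\hat S$ with $|\hat S-S_s(\xi)|\le2\delta/w_s$. The interval
$$
[\hat S-2\delta/w_s,\ \hat S+2\delta/w_s]\cap[-L,L]
$$
contains $S_s(\xi)$. Minimise the convex function $\Gamma_\xi$ over this interval by two nested searches, and call the result $\Theta_s(\xi)$. Then
$$
|\Theta_s-S_s|\le4\delta/w_s,\qquad \mathbb E\,\Gamma_\xi(\Theta_s)\le g^*+\lambda^*y+O(\eta). \tag{13}
$$
Put $\tilde d_s=sw_s(y-\mathbb E\Theta_s)$. Since $d_s=sw_s(y-\mathbb ES_s)$, we have $\tilde d_s\in[1.5\eta,4.5\eta]$. The means of the two rules thus lie on opposite sides of $y$. It remains to mix the rules in the correct proportion.

*Step 3: two coins.* On a simulated copy of $\xi$, let $\Delta=G_\xi(\lambda^*)-G_\xi(\lambda^*+sw_s)$. For $0\le l<n$, let $\Delta_l$ estimate $\Delta$ by two calls of accuracy $2^{-l}$. Let $\Delta_n=-sw_s\Theta_s(\xi)$ and $\Delta_{-1}=0$. Then $|\Delta_l-\Delta|\le4\cdot2^{-l}$ for $0\le l\le n$.

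For each $l=0,\dots,n$, average $\Delta_l-\Delta_{l-1}$ over $4^{n-l}$ independent copies of $\xi$. Let $Y$ be $sw_sy$ plus the sum of these averages. The expectations telescope, so $\mathbb EY=\tilde d_s$ exactly. Each level $l$ sample lies in a fixed interval of length $O(2^{-l})$. For $l=0$ this follows from $0\le U_{k+1}\le b$. Hoeffding's inequality gives, for a constant $C_1$,
$$
\mathbb P(|Y-\tilde d_s|>u)\le2\exp\bigl(-u^2/(C_1n\delta^2)\bigr).
$$
Integrating over $u\ge\eta=n^2\delta$ shows that clipping $Y$ to $[0,6\eta]$ changes its mean by at most $\delta^2$.

To toss coin $s$, generate a fresh clipped $Y$ and return heads with probability $Y/(6\eta)$. The probability of heads is $d_s'/(6\eta)\ge1/5$, where $|d_s'-\tilde d_s|\le\delta^2$. By Lemma 4, a toss takes work at most $4^n\exp(O(\log^2n))$.

*Step 4: the race.* Choose $s$ with probability proportional to $1/w_s$ and toss coin $s$. On heads, select the opposite sign $-s$. On tails, repeat. The probability $\pi_s$ of selecting $s$ is proportional to $d_{-s}'/w_{-s}$, so
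$$
\sum_s\pi_s\,s\,d_s'/w_s=0 .
$$
Set $\beta'=\Theta_s(\xi)$, using the selected sign and the actual successor $\xi$. The race uses only simulated states and is independent of $(c,\xi)$. Therefore
$$
|\mathbb E\beta'-y|=\Bigl|\sum_s\pi_s\,s\,\tilde d_s/w_s\Bigr|\le\delta^2L/\eta\le\delta .
$$
To bound the work, stop after $4n$ unsuccessful rounds and select $s=1$. This happens with probability at most $\delta$ and changes the mean by at most $2L\delta$, which proves (10).

Finally, (13) holds for both signs. Together with (10), it gives
$$
\mathbb E\,v_{k+1}(\xi,\beta')=\mathbb E\,\Gamma_\xi(\beta')-\lambda^*\mathbb E\beta'\le g^*+O(\eta).
$$
Now (12) gives (11), and $|\beta'|\le L\le|\beta|+b+2$. ∎

The means of the two rules are known only to within about $\eta/w_s$, which may be far larger than $\delta$. The race balances them without estimating them more accurately.

## V. SMPC ALGORITHM AND CONSTRAINT SATISFACTION

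Let $T=O(n)$ be the least integer with $b\gamma^T\le\delta$.

**Algorithm 1.** Set $\beta_0=e-\varepsilon/(2\Lambda)$. For $k=0,\dots,T-1$:

1. Compute $(c_-,c_+,p)$ from $(k,x_k,\beta_k)$ by Lemma 5.
2. Apply $c_k=c_-$ with probability $p$, and $c_k=c_+$ otherwise.
3. Measure $x_{k+1}$ and compute $\beta_{k+1}$ by Lemma 6.

For $k\ge T$, apply $c_k=0$. If an incorrect estimate makes a search exceed its step bound or produces an empty interval, set all later perturbations to zero.

Every step is defined for every disturbance realisation, because (5) is finite for all $x$ and $\beta$. Individual thresholds may be negative or unattainable. The main theorem shows that (2) nevertheless holds.

**Theorem 7.** Consider (3) under Assumption 3, and let $0<\varepsilon\le1/20$. For a suitable $n=\log_2(1/\varepsilon)+O(\log\log(1/\varepsilon))$, Algorithm 1 satisfies
$$
V\le e,\qquad J\le J^*+\varepsilon .
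$$
On every run, its total work over the infinite horizon is at most
$$
\varepsilon^{-2}\exp\bigl(C_0(\log\log(1/\varepsilon))^2\bigr),
$$
where $C_0$ depends only on $\gamma$, $m$ and $\Lambda$.

In particular, consider the plant (1) under Assumptions 1–3. The closed loop satisfies (2), its total excess cost is within $\sigma^2\varepsilon$ of the infimum over all causal controllers satisfying (2), and its long-run average stage cost is $\operatorname{tr}(WP)$.

*Proof.* First adopt the convention of Section IV. Lemma 6 gives $|\beta_k|=O(n)$ for $k\le T$, so its estimates hold uniformly in $k$. Apply (10) and (11) conditionally on the past and sum over $k<T$. With $e'=\beta_0$, this gives
$$
J+\mathbb E\,v_T(x_T,\beta_T)\le v_0(x_0,e')+O(n^3\delta),\qquad
\bigl|\mathbb E\beta_T-(e'-V)\bigr|=O(n^2\delta).
$$
The second estimate uses $\sum_{k\ge T}\gamma^k\le\delta$. Since $U_T\ge0$, we have $v_T(x,\beta)\ge2\Lambda(-\beta)_+$. Jensen's inequality now yields
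$$
J+2\Lambda(V-e')_+\le v_0(x_0,e')+O(n^3\delta). \tag{14}
$$

The algorithm makes at most $n^{O(1)}4^n$ calls to Lemma 4. Each fails with conditional probability at most $\delta^4$. The actual and idealised runs can therefore be coupled to agree with probability at least $1-\delta$. On every run,
$$
\sum_k\|c_k\|^2\le\frac b{1-\gamma},\qquad\sum_k\gamma^kh(x_k)\le\frac1{1-\gamma}.
$$
Hence (14) also holds for the actual algorithm.

Choose the least sufficiently large $n$ for which the error term in (14) is at most $\varepsilon/2$. Lemma 1 shows that the algorithm is an $\varepsilon$-solution. By Lemmas 4–6, its work is at most $T4^n\exp(O(\log^2n))$, which has the stated form.

For (1), the perturbations are bounded and vanish from time $T$. The average cost is therefore that of LQ feedback. ∎

The proof also applies to the cost $\mathbb E\sum_k\gamma_c^k\|c_k\|^2$ for any $\gamma_c\in(\gamma,1]$, with $C_0$ depending on $\gamma_c$ too. One takes $\mathcal B_k=\{\|c\|^2\le b(\gamma/\gamma_c)^k\}$ and $\rho=\sqrt{\gamma/\gamma_c}$. The next section shows that the conclusion can fail when $\gamma_c=\gamma$.

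## VI. EXAMPLES AND LOWER BOUNDS

Consider algorithms that are given the plant, $\gamma$, $e$, $\Lambda$ and $\varepsilon$, but access $\mathcal D$ only through membership queries. Algorithm 1 is of this kind. The hidden sign pattern used below adapts the hidden-leaf construction of [9].

**Theorem 8.** Suppose that such an algorithm makes at most $N$ queries on every run, and is an $\varepsilon$-solution on every single-input linear instance satisfying Assumptions 1–3 with the given $\Lambda$.

(i) For every $\gamma$ there are $\Lambda$ and $c_*>0$ such that $N\ge c_*\varepsilon^{-2}$ for all small $\varepsilon$.

(ii) Suppose that $J$ is replaced by $\mathbb E\sum_k\gamma^k\|c_k\|^2$. For every $\gamma$ and every $r<\log2/\log(1/\gamma)$, there is $\Lambda$ such that $N\ge\varepsilon^{-r}$ for all small $\varepsilon$.

(iii) The conclusion of (ii) also holds for the undiscounted cost if $\zeta_k$ is removed from (3).

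(iv) For the original problem with $\gamma\ge1/2$ and $\varepsilon=1$, there is $\Lambda$, at most an absolute constant times $(1-\gamma)^{-5}$, for which $N+1\ge2^{1/(1-\gamma)-3}$.

State dimension $O(\log(1/\varepsilon))$ suffices in (i)–(iii), and $O(1/(1-\gamma))$ suffices in (iv).

*Proof.* Fix an integer $D\ge1$ and a number $a\ge1$, and write $z_k=c_k+\zeta_k$. The state has three parts:

- a nilpotent shift of length $D+2$, started at the first unit vector, which acts as a clock;
- a register holding the last $D+1$ values of $z$;
- a scalar holding the last value of an independent standard Gaussian sequence $\nu_k$.

Take $Q=0$, $R=1$, $\sigma=1$ and zero references. Then $A$ is nilpotent, $P=0$, $K=0$ and $u_k=c_k$.

At times $k=1,\dots,D$, a violation occurs exactly when $|z_{k-1}|\le a$. There is a hidden pattern $s\in\{-1,1\}^D$, and *success* means that $z_0,\dots,z_{D-1}$ have these signs. At time $D+1$, the conditional violation probability is $p_0$ after success and $p_0+\Delta$ otherwise. There are no violations at other times.

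Let the cost discount be $\gamma_c\in\{\gamma,1\}$, and put $q(c)=\mathbb P(|c+\zeta|\le a)$. Choose $\lambda$ with
$$
\lambda\gamma^{k+1}\ge4(a+2)^2\gamma_c^k\qquad(0\le k<D).
$$
Let $\bar c_k\ge0$ minimise $\gamma_c^kc^2+\lambda\gamma^{k+1}q(c)$. We have $q(c)>1/3$ for $|c|\le a$ and $q(a+2)<0.03$, so $\bar c_k>a$. The controller $\pi_s$ that applies $c_k=s_k\bar c_k$ for $k<D$, and zero afterwards, succeeds with probability at least $\theta^D$, where $\theta=\mathbb P(\zeta<a)$.

Set $e=V(\pi_s)+\mu$ with $\mu\ge0$. This value does not depend on $s$. An $\varepsilon$-solution satisfies
$$
J+\lambda V\le J(\pi_s)+\lambda V(\pi_s)+\varepsilon+\lambda\mu .
$$
The controller $\pi_s$ minimises each stage of $J+\lambda V$ apart from the violation at time $D+1$. Every $\varepsilon$-solution therefore has
$$
\mathbb P(\text{success})\ge\theta^D-\frac{\varepsilon+\lambda\mu}{\lambda\gamma^{D+1}\Delta}. \tag{15}
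$$

In (i) and (ii) we take $\mu=0$ and $\lambda=4(a+2)^2/\gamma$. Increasing $|c_0|$ by one reduces $V(\pi_s)$ by at least $\gamma(q(\bar c_0)-q(\bar c_0+1))>0$. In both cases the cost of this modified controller is bounded independently of $\varepsilon$. Hence Assumption 3 holds with $\Lambda$ independent of $\varepsilon$.

(i) Take $D=a=\gamma_c=1$ and a rational $\Delta$ between $10\varepsilon/(\lambda\gamma^2)$ and twice this number. Divide the range of $\nu_1$ into $M$ equiprobable cells. Label them by a uniformly random binary string with $(1-s\Delta)M/2$ ones. A violation occurs at time 2 if the label is 1 and $z_0\ge0$, or if it is 0 and $z_0<0$. This realises $p_0=(1-\Delta)/2$.

By (15), the sign of $z_0$ identifies $s$ with probability at least $0.74$. Each query reveals at most one label. As $M\to\infty$, the revealed labels become independent Bernoulli variables with mean $(1-s\Delta)/2$. For $\Delta\le1/2$, the relative entropy per label between the two hypotheses is at most $4\Delta^2$. Pinsker's inequality gives $0.48\le\sqrt{2N\Delta^2}$, which proves (i).

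In the remaining cases $p_0=0$ and $\Delta=1$, so each query tests at most one pattern. Consider the run in which every tested pattern is reported to be wrong. It tests at most $N$ patterns and realises one more. The true run agrees with it unless $s$ is tested. For uniformly random $s$, it follows that
$$
\mathbb P(\text{success})\le(N+1)2^{-D}. \tag{16}
$$

(ii) Take $\gamma_c=\gamma$, and let $D$ be the largest integer with $\varepsilon\le\lambda\gamma(\gamma\theta)^D/2$. Then (15) and (16) give $N+1\ge(2\theta)^D/2$. This is at least a constant multiple of $\varepsilon^{-r'}$, where
$$
r'=\frac{\log(2\theta)}{\log(1/(\gamma\theta))}.
$$
For large $a$, we have $r'>r$.

(iii) Now $z_k=c_k$. Take $a=1$ and $e=\gamma/2$, and retain only the violations at times 1 and $D+1$. The signs can be set at arbitrarily small cost. Thus $J^*\le1/2$, and choosing $|c_0|=2$ verifies Assumption 3 with $\Lambda=12/\gamma$. Every feasible controller has
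$$
J\ge\mathbb P(|c_0|>1)\ge\tfrac12+\gamma^D\bigl(1-\mathbb P(\text{success})\bigr).
$$
Let $D$ be the largest integer with $\varepsilon\le\gamma^D/2$. An $\varepsilon$-solution succeeds with probability at least $1/2$, so (16) gives $N+1\ge2^{D-1}$. This proves (iii).

(iv) Take $\gamma_c=1$, $D=a=\lfloor1/(1-\gamma)\rfloor$, $\lambda=32(a+2)^2$ and $\mu=1/\lambda$. Then $\gamma^{D+1}\ge1/8$ and $\theta^D\ge1/2$. Since $\bar c_k^2\le\lambda$, the controller $\pi_s$ verifies Assumption 3 with $\Lambda=\lambda(\lambda D+1)$. By (15), the success probability is at least $1/4$. Hence (16) gives $N+1\ge2^{D-2}$. ∎

For the value $\gamma=0.9$ used in [1], the limiting exponent in (ii) is about 6.6. For $\gamma=0.99$ it is about 69. With an undiscounted cost and Gaussian input noise, the exponent is 2 in both cases. These lower bounds concern general sets accessed by queries. They do not exclude faster methods for an explicitly given ellipsoid.

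## VII. CONCLUSIONS

For a strictly feasible discounted chance constraint, and a disturbance that can be simulated and has a Gaussian input component, a randomised MPC law can satisfy the exact constraint and come within $\varepsilon$ of the causal optimum with work $\varepsilon^{-2-o(1)}$. The number of simulation steps does not depend on the state dimension, and the exponent is optimal in the membership query model. Leaving the cost undiscounted, as in [1], makes the nonlinear part of the Bellman operator decay in time. With equal discount factors, no exponent holds for all $\gamma$ in that model. Finding classes of constraint sets for which the constant is moderate remains open.
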